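# A pair of optimal strategies in a product of Mean-Payoff Games can be disentangled by solving only one-player games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the product $G\times H$ of two Mean-Payoff Games (MPGs), introduced by Dorfman and Zwick, the two games are played in alternation. An optimal positional strategy in the product may be *entangled*: its moves in one game may depend on the position in the other. We ask whether such strategies help in solving $G$ and $H$. One strategy does not help in finding the values. For suitable factors it can be written down directly, while the value of a factor is the largest value of an arbitrary given MPG.

Two strategies, one for each player and each optimal from every vertex, do help. We extract from them optimal strategies for both players in both factors, using only minimum mean cycle and shortest path computations. For integer costs of absolute value at most $W$, and factors with at most $n$ vertices and $m$ edges, this takes $\tilde O(nm\log W)$ expected time. It can also be done in NC, although solving the factors from scratch is P-hard. An $\varepsilon$-optimal pair gives $O(n\varepsilon)$-optimal strategies, and no NC algorithm reduces the factor $n$ to $n^{\beta}$, for a fixed $\beta<1$, unless NC = P. The extraction also works for stationary strategies in concurrent stochastic games, where the one-player games are Markov decision processes.

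## 1 Introduction

When two games are played side by side and their payoffs are added, a player can play optimally by treating each game separately. With discounted payoffs she has no alternative, since the loss from a bad move in either game is never recovered.

With a limiting average objective the situation is different. A player may repeatedly give away, in one game, what her opponent has just given away in the other. Dorfman and Zwick [DZ26] met this phenomenon in their study of strategy recovery for *Mean-Payoff Games* (MPGs). They defined a product $G\times H$ in which moves in $G$ and in $H$ alternate, and showed by examples that optimal strategies in it may be *entangled*, i.e., not products of strategies of the factors. Seeing no direct way to use such strategies, they obtained strategies for the factors by self-reducibility, with many oracle calls on smaller products.

We study the problem that this leaves behind. In the *disentangling* problem we are given $G$, $H$ and optimal play in $G\times H$, and have to find optimal strategies in $G$ and in $H$.

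MPGs were recently shown to be solvable in strongly polynomial time [OAI26], but the known exponents are large. The best strongly polynomial bound that we know of is $O(m+n^{58.70})$, derived by Comin [Com26] from search procedures of Hajiaghayi and Mittal. Solving MPGs is also P-hard. The question is therefore whether disentangling is substantially easier than solving the factors from scratch.

All strategies are positional. A strategy is *$\varepsilon$-optimal* if it ensures the value up to $\varepsilon$ *from every vertex*. A *section* of a strategy $\rho$ of $G\times H$ is a strategy of $G$ that moves from each vertex $v$ as $\rho$ does when $H$ is at some vertex $\pi(v)$. Our main result is that, when both players' strategies are given, the two-player part of the problem disappears.

**Theorem 1.1.** *Let $G$ and $H$ be MPGs with at most $n$ vertices and $m$ edges each, and with integer costs of absolute value at most $W$. Given $\varepsilon$-optimal strategies $\rho_0,\rho_1$ of the two players in $G\times H$, one can find sections of them that are $32n\varepsilon$-optimal for the two players in $G$ and in $H$. This can be done by a Las Vegas algorithm in $O(nm\log^3 n\log(nW))$ expected time, and also deterministically in NC. The algorithms need not know $\varepsilon$. For $\varepsilon=0$ they solve $G$ and $H$ exactly.*

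The product has up to $2nm$ edges, so for factors of comparable size the running time is nearly linear in its size. In particular, the self-reducibility step of [DZ26, Section 5.1] can be replaced by its first oracle call.

The proof uses very little about MPGs, and gives the following as well.

**Theorem 1.2.** *Let $G$ and $H$ be finite concurrent stochastic games with a limiting average objective and at most $n$ vertices each. Given $\varepsilon$-optimal stationary strategies of the two players in $G\times H$, one can find $32n\varepsilon$-optimal sections for both players in both factors. It suffices to solve the standard linear programs of the two Markov decision processes defined by the given strategies, and to perform $O(n^3)$ further arithmetic operations. For $\varepsilon=0$ one also obtains the exact values of $G$ and $H$.*

We complement these results by showing that both strategies are needed, that the loss is nearly the best possible in NC, and that optimality from a single vertex is not enough. Here $-G$ is $G$ with the players exchanged and the costs negated.

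**Theorem 1.3.**

*(a) Let $A$ be an MPG with $n$ vertices, $m$ edges, integer costs and largest value $\mu$. In $O(n^2)$ time, or in logarithmic space, one can construct games $G,H$ with $O(n)$ vertices and $O(m)$ edges, together with an optimal strategy of player 1 in $G\times H$, such that all values in $G$ are $\mu$ and all values in $H$ are $-\mu$. Hence, unless NC = P, no NC algorithm finds an optimal strategy in a factor from one optimal strategy in the product.*

*(b) Fix $0\le\beta<1$. Unless NC = P, no NC algorithm turns every $\varepsilon$-optimal pair in $G\times(-G)$ into an $n^\beta\varepsilon$-optimal pair in $G$, where $n$ is the number of vertices of $G$.*

*(c) Unless NC = P, no NC algorithm turns every pair in $G\times(-G)$ that is optimal from a given vertex $(s,s)$ into a pair in $G$ that is optimal from $s$.*

Mamino [Mam17] had earlier combined a stochastic game with its negation by random transitions between two disjoint copies. There, strategies restrict directly to the copies and entanglement does not arise.

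Several of our tools are old. The *rings* of Section 4 are the closed alternating paths used to approximate a function of two variables by a sum $f(v)+h(u)$ [DS51, Gol59]. Critical cycles, and extreme points of invariant lattices, are standard in the spectral theory of monotone homogeneous maps (see, e.g., [GG04]). The hardness proofs use folklore copycat strategies and a variant of the jump edges of [DZ26]. The new ingredient is that rings can be *moved* along the two games, at a cost proportional to $\varepsilon$.

### Paper organization

Section 2 contains the definitions and known facts. Section 3 outlines the argument. Section 4 proves a separation theorem for abstract operators, and Section 5 derives Theorems 1.1 and 1.2 from it. Section 6 proves Theorem 1.3. Section 7 gives an example, and Section 8 lists open problems.

## 2 Mean-Payoff Games and their products

An MPG is a tuple $G=(V,V_0,V_1,E,c)$, where $(V,E)$ is a finite directed graph without sinks, $V$ is the disjoint union of $V_0$ and $V_1$, and $c:E\to\mathbb R$. A token is moved along the edges, by player $i$ when it is in $V_i$. Player 0 minimizes the limiting average cost and player 1 maximizes it. Every vertex $v$ has a value $val_G(v)$, and both players have positional strategies that ensure the value from every vertex [EM79]. Every value is the mean cost of a simple cycle.

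We let $G^\sigma$ be the one-player game obtained by fixing a strategy $\sigma$. Thus $\sigma$ is $\varepsilon$-optimal if and only if $|val_{G^\sigma}(v)-val_G(v)|\le\varepsilon$ for all $v$. Inequalities between vectors or matrices are entrywise, and adding a number means adding it to every entry.

**Definition 2.1 (Operators).** A map $S:\mathbb R^V\to\mathbb R^V$ is *topical* if it is monotone and $S(f+a)=Sf+a$ for every $a\in\mathbb R$. The *Shapley operator* of $G$ is the topical map
$$S_Gf(v)=\begin{cases}\min_{v\to w}\,[c(v\to w)+f(w)]&v\in V_0,\\ \max_{v\to w}\,[c(v\to w)+f(w)]&v\in V_1.\end{cases}$$

As $f\ge f'+\min(f-f')$, every topical map satisfies
$$Sf(v)-Sf'(v)\;\ge\;\min_w\,[f(w)-f'(w)].\tag{1}$$

**Theorem 2.2** ([EM79, ZP96]). *For every $f\in\mathbb R^V$ we have $val_G=\lim_{N\to\infty}S_G^Nf/N$. In particular, $S_Gf\le f+\alpha$ implies $val_G\le\alpha$, and $S_Gf\ge f+\alpha$ implies $val_G\ge\alpha$.*

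**Definition 2.3 (Products [DZ26]).** Let $G$ and $H$ have disjoint vertex sets $V$ and $U$. The game $\Gamma=G\times H$ has vertex set $(V\times U)\cup(U\times V)$. The first entry of a pair is the position of the token to be moved next, and it determines the owner. An edge $v\to w$ of $G$ gives edges $(v,u)\to(u,w)$ of the same cost, for all $u\in U$. The edges of $H$ are treated in the same way.

The definition is symmetric in $G$ and $H$. For a function $p$ on the vertices of $\Gamma$ it gives
$$S_\Gamma p\,(v,u)=S_G\big(p(u,\cdot)\big)(v),\qquad S_\Gamma p\,(u,v)=S_H\big(p(v,\cdot)\big)(u).\tag{2}$$

**Lemma 2.4** ([DZ26, Lemma 4.3]). $\;2\,val_\Gamma(v,u)=2\,val_\Gamma(u,v)=val_G(v)+val_H(u)$.

*Proof.* By (2) and induction, $S_\Gamma^{2N}0$ equals $S_G^N0(v)+S_H^N0(u)$ at both $(v,u)$ and $(u,v)$. Apply Theorem 2.2. ∎

**Definition 2.5 (Certificates).** An *upper certificate* for a strategy $\rho_0$ of player 0 in $\Gamma$ is a pair of functions $(\gamma^+,p^+)$ such that every edge $x\to y$ of $\Gamma^{\rho_0}$ satisfies
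$$\gamma^+(y)\le\gamma^+(x),\qquad c(x\to y)+p^+(y)\le p^+(x)+\gamma^+(x).$$
A *lower certificate* $(\gamma^-,p^-)$ for a strategy $\rho_1$ of player 1 satisfies the reverse inequalities on the edges of $\Gamma^{\rho_1}$. A certificate is *$\varepsilon$-accurate* if $|\gamma^\pm-val_\Gamma|\le\varepsilon$.

Write $p^\pm_t=p^\pm+t\gamma^\pm$. For every $t\ge0$ the definition gives
$$S_\Gamma\, p_t^+\le S_{\Gamma^{\rho_0}}\,p_t^+\le p_{t+1}^+,\qquad S_\Gamma\, p_t^-\ge S_{\Gamma^{\rho_1}}\,p_t^-\ge p_{t+1}^-.\tag{3}$$
By Theorem 2.2, it follows that $\gamma^-\le val_\Gamma\le\gamma^+$.

Finally, we need the following result, which improves on [BNW22].

**Theorem 2.6** ([BCF23, Theorems 1 and 3]). *Consider a directed graph with $N$ vertices, $M$ edges and integer lengths of absolute value at most $W$. A minimum mean cycle can be found by a Las Vegas algorithm in $O((M+N\log\log N)\log^2N\log(NW))$ expected time. If there are no negative cycles, the same holds for single-source distances.*

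Minimum cycle means and all-pairs distances can also be computed in NC, using $(\min,+)$ powers of the length matrix.

## 3 Overview

Suppose for simplicity that $\varepsilon=0$ and that all values in the product are 0. The two strategies then give an upper potential and a lower potential, both of which are matrices indexed by $V\times U$. The algorithm has four steps.

1. Shift the lower potential up as far as possible, subject to some matrix of the form $f(v)+h(u)$ still fitting between the two. This is a minimum mean cycle problem. The set $K$ of vectors $f$ that still fit is mapped into itself by $S_G$.

2. A further shift is blocked by a *ring* of tight constraints, along which $f$ and $h$ are rigid. The ring can be moved one step in $G$ and one step in $H$, and it stays tight. This reveals a cycle of coordinates on which $S_G$ acts, throughout $K$, as a shift plus known constants. The mean of the constants is the value $\mu$ of $G$.

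3. Fix $f$ on this cycle and take the largest and smallest extensions $f^+,f^-\in K$. They satisfy $S_Gf^+\le f^++\mu$ and $S_Gf^-\ge f^-+\mu$.

4. Use $f^\pm$ to choose sections in $H$, and repeat with the factors exchanged.

When $\varepsilon>0$, a ring loosens as it moves. The loosening is proportional to the number of vertices that it has visited, which accounts for the factor $n$.

## 4 Separating two operators

No games appear in this section. Let $|V|,|U|\le n$, and let $S$ and $T$ be topical maps on $\mathbb R^V$ and $\mathbb R^U$. For a matrix $\phi\in\mathbb R^{V\times U}$, we obtain $S\phi$ by applying $S$ to every column, and $T\phi$ by applying $T$ to every row. We write $f\oplus h$ for the matrix with entries $f(v)+h(u)$. Note that $S(f\oplus h)=Sf\oplus h$ and $T(f\oplus h)=f\oplus Th$.

**Theorem 4.1.** *Suppose that matrices $\phi^\pm,\psi^\pm\in\mathbb R^{V\times U}$ and numbers $\lambda^\pm$ satisfy*
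$$S\psi^+\le\phi^+,\quad T\phi^+\le\psi^++\lambda^+,\qquad S\psi^-\ge\phi^-,\quad T\phi^-\ge\psi^-+\lambda^-,\tag{4}$$
*and let $\Delta=\lambda^+-\lambda^-$. Then one can find $\mu\in\mathbb R$ and $f^+,f^-\in\mathbb R^V$ with*
$$Sf^+\le f^++\mu+(2n-1)\Delta,\qquad Sf^-\ge f^-+\mu-(2n-1)\Delta.$$
*This takes one minimum mean cycle computation and two single-source distance computations in graphs with $O(n)$ vertices, and $O(n^2)$ further operations. Neither $S$ nor $T$ is ever evaluated.*

### 4.1 Rings

Let $D$ be the complete bipartite directed graph on $V\cup U$ in which $v\to u$ has length $\phi^+(v,u)$ and $u\to v$ has length $-\phi^-(v,u)$. A *ring* of size $\ell$ is a closed walk $R=(v_1,u_1,\dots,v_\ell,u_\ell)$ in $D$, with indices taken modulo $\ell$. Its length is
$$\phi(R)=\sum_i\big[\phi^+(v_i,u_i)-\phi^-(v_{i+1},u_i)\big]=\sum_i\big[\phi^+(v_i,u_i)-\phi^-(v_i,u_{i-1})\big].$$
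We define $\psi(R)$ by the same formula, with $\psi^\pm$ in place of $\phi^\pm$.

Adding one constant to both $\phi^-$ and $\psi^-$ preserves (4). We add twice the minimum cycle mean of $D$. From now on, $D$ has no negative cycles, and we know a simple cycle $R_0$ with $\phi(R_0)=0$.

We *move* a ring $R$ as follows. First, let $v_i'$ be a vertex $w$ minimizing $\psi^+(w,u_i)-\psi^-(w,u_{i-1})$. Then let $u_i'$ be a vertex $u$ minimizing $\phi^+(v_i',u)-\phi^-(v_{i+1}',u)$. Put
$$R^{1/2}=(v_1',u_1,\dots,v'_\ell,u_\ell),\qquad R'=(v_1',u_1',\dots,v'_\ell,u'_\ell),\qquad \omega(R)=\phi(R)+\ell\Delta.$$

**Lemma 4.2.** *We have $\psi(R^{1/2})\le\phi(R)$ and $\phi(R')\le\omega(R)$. Moreover, $\Delta\ge0$.*

*Proof.* By (4), and by (1) applied to $S$ and the columns $\psi^+(\cdot,u_i)$ and $\psi^-(\cdot,u_{i-1})$,
$$\phi^+(v_i,u_i)-\phi^-(v_i,u_{i-1})\ge\psi^+(v_i',u_i)-\psi^-(v_i',u_{i-1}).$$
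By (4), and by (1) applied to $T$ and the rows $\phi^+(v'_i,\cdot)$ and $\phi^-(v'_{i+1},\cdot)$,
$$\psi^+(v_i',u_i)-\psi^-(v_{i+1}',u_i)+\Delta\ge\phi^+(v_i',u_i')-\phi^-(v_{i+1}',u_i').$$
Summing over $i$ gives the first two claims. The last follows from $0\le\phi(R_0')\le\ell_0\Delta$, where $\ell_0$ is the size of $R_0$. ∎

### 4.2 An almost invariant set

Let $d(v,w)$ be the distance from $v$ to $w$ in $D$, and let
$$K=\{f\in\mathbb R^V\mid f(v)-f(w)\le d(v,w)\text{ for all }v,w\in V\}.$$
By the triangle inequality, $K$ contains $d(\cdot,w)$ and $-d(w,\cdot)$ for every $w\in V$. It is closed under pointwise minima, pointwise maxima and addition of constants.

**Lemma 4.3.** *For every $f\in K$ there is an $h\in\mathbb R^U$ such that*
$$\psi^--\Delta\le f\oplus h\le\psi^+,\qquad \phi^--\Delta\le Sf\oplus h\le\phi^+.\tag{5}$$
*Consequently, for all $v,w\in V$,*
$$Sf(v)-Sf(w)\le d(v,w)+(n-1)\Delta.\tag{6}$$

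*Proof.* Let $h_0(u)=\min_v[\phi^+(v,u)-f(v)]$. Since $f(v)-f(w)\le\phi^+(v,u)-\phi^-(w,u)$ for all $v,w,u$, we have $\phi^-\le f\oplus h_0\le\phi^+$. Applying $T$ and using (4) gives the first half of (5), with $h=Th_0-\lambda^+$. Applying $S$ to the first half gives the second.

The second half implies $Sf(v)-Sf(w)\le\phi^+(v,u)-\phi^-(w,u)+\Delta$ for all $v,w,u$. Sum this along a simple shortest path from $v$ to $w$. Such a path consists of at most $n-1$ pairs of edges, which gives (6). ∎

### 4.3 Links

A *link* is a triple $(v,w,a)\in V\times V\times\mathbb R$ such that
$$|Sf(v)-f(w)-a|\le n\Delta\qquad\text{for every }f\in K.$$
A *cycle of links* is a sequence of links $(x_t,x_{t+1},a_t)$, for $0\le t<k$, with $k\ge1$ and $x_k=x_0$.

**Lemma 4.4.** *Let $R$ be a ring of size $\ell$ with $\omega(R)\le n\Delta$. For all $i,j$ there is a link $(v_i,v_j',a)$, and $a$ can be computed from $R$ and $R'$ in $O(\ell)$ operations.*

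*Proof.* Let $f\in K$, and let $h$ satisfy (5). Assign to the edges $v_r\to u_r$ and $u_r\to v_{r+1}$ of $R$ the slacks
$$\phi^+(v_r,u_r)-Sf(v_r)-h(u_r)\qquad\text{and}\qquad Sf(v_{r+1})+h(u_r)-\phi^-(v_{r+1},u_r)+\Delta.$$
They are nonnegative and their sum is $\omega(R)$. Summing only over the arc of $R$ from $v_i$ to $u_j$ gives
$$0\le Z-Sf(v_i)-h(u_j)\le\omega(R),$$
where $Z$ is the length of the arc plus $\Delta$ for each of its edges from $U$ to $V$.

Define slacks on $R^{1/2}$ in the same way, with $\psi^\pm$ and $f$ in place of $\phi^\pm$ and $Sf$. They are nonnegative by (5), and their sum is $\psi(R^{1/2})+\ell\Delta\le\omega(R)$ by Lemma 4.2. In particular,
$$0\le\psi^+(v_j',u_j)-f(v_j')-h(u_j)\le\omega(R).$$
Subtracting the two estimates eliminates $h$. Thus $a=Z-\psi^+(v_j',u_j)$, which does not depend on $f$, gives a link. ∎

**Lemma 4.5.** *Given $R_0$, a cycle of links can be found in $O(n^2)$ operations.*

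*Proof.* Let $R_{t+1}$ be any simple cycle contained in the closed walk $R_t'$, and let $\ell_t$ be the size of $R_t$. As $D$ has no negative cycles, Lemma 4.2 gives $\phi(R_{t+1})\le\phi(R_t')\le\omega(R_t)$. By induction,
$$\omega(R_t)\le(\ell_0+\dots+\ell_t)\Delta.$$

Stop at the first $k$ for which $R_k$ shares a vertex $x\in V$ with an earlier ring $R_j$. The rings $R_0,\dots,R_{k-1}$ are simple and have pairwise disjoint sets of vertices in $V$. Hence $\ell_0+\dots+\ell_{k-1}\le n$, and $\omega(R_t)\le n\Delta$ for every $t<k$.

Let $x_j=x_k=x$, and for $j<t<k$ let $x_t$ be any vertex of $R_t$ in $V$. Lemma 4.4 links $x_t$ to $x_{t+1}$ for $j\le t<k$. Moving $R_t$ takes $O(n\ell_t)$ operations, for a total of $O(n^2)$. ∎

*Proof of Theorem 4.1.* Take any cycle of links $(x_t,x_{t+1},a_t)$, $0\le t<k$, and let $\mu$ be the average of the $a_t$. Define $b_0=0$ and $b_{t+1}=b_t+\mu-a_t$, so that $b_k=b_0$. Let
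$$f^+(v)=\min_t\,[\,b_t+d(v,x_t)\,],\qquad f^-(v)=\max_t\,[\,b_t-d(x_t,v)\,].$$
Each of these is one single-source distance computation, in $D$ or its reverse, with an added source. Both vectors belong to $K$, and $f^+(x_t)\le b_t\le f^-(x_t)$ for all $t$. The links therefore give
$$Sf^+(x_t)\le b_{t+1}+a_t+n\Delta=b_t+\mu+n\Delta,\qquad Sf^-(x_t)\ge b_t+\mu-n\Delta.$$
By (6), for all $v$ and $t$,
$$Sf^+(v)\le b_t+d(v,x_t)+\mu+(2n-1)\Delta,\qquad Sf^-(v)\ge b_t-d(x_t,v)+\mu-(2n-1)\Delta.$$
Taking the best $t$ in each inequality completes the proof. ∎

Moving rings is a sequential process. If $S$ can be evaluated, however, the rings are needed only to prove that a cycle of links exists.

**Lemma 4.6.** *If the data in (4) are rational with a given common denominator, and $S$ can be evaluated in NC, then $\mu$ and $f^\pm$ as in Theorem 4.1 can be found in NC.*

*Proof.* Compute the normalizing shift and all distances $d$. Every $f\in K$ satisfies $-d(w,\cdot)\le f-f(w)\le d(\cdot,w)$. Both bounds belong to $K$ and vanish at $w$. Hence the minimum and the maximum of $Sf(v)-f(w)$ over $K$ are
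$$S\big(-d(w,\cdot)\big)(v)\qquad\text{and}\qquad S\big(d(\cdot,w)\big)(v).$$
A link from $v$ to $w$ exists exactly when these two numbers differ by at most $2n\Delta$, and their midpoint then serves as $a$.

We can thus build the graph of all linked pairs in parallel. It contains a cycle by Lemma 4.5, and a directed cycle can be found in NC. The remaining formulas involve only sums, minima, maxima and a division by $k$. ∎

## 5 Disentangling two strategies

### 5.1 Choosing sections

A vector that bounds the values of one factor tells us which section to take in the other.

**Lemma 5.1.** *Let $(\gamma^+,p^+)$ be an upper certificate for $\rho_0$, and suppose that $S_Gf\ge f+\alpha$. For $u\in U$, let $\pi(u)$ be a vertex $v\in V$ that lexicographically minimizes $(\gamma^+(u,v),\,p^+(u,v)-f(v))$. Let $\tau$ be the section that moves from $u$ as $\rho_0$ does from $(u,\pi(u))$. Then*
$$val_{H^\tau}(u)\le 2\min_v\gamma^+(u,v)-\alpha\qquad\text{for every }u\in U.$$
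*Symmetrically, a lower certificate for $\rho_1$ and a vector with $S_Gf\le f+\alpha$ give a section $\tau$ of $\rho_1$ with $val_{H^\tau}(u)\ge2\max_v\gamma^-(u,v)-\alpha$.*

*Proof.* Let $F_t(u)=\min_v[p_t^+(u,v)-f(v)]$. There is a $t_0\ge0$ such that for all $t\ge t_0$ and all $u$ the minimum is attained at $\pi(u)$. Since $p_t^+(u,\cdot)\ge f+F_t(u)$, relations (2) and (3) give
$$p_{t+1}^+(v,u)\ge S_G\big(p_t^+(u,\cdot)\big)(v)\ge f(v)+\alpha+F_t(u)\qquad\text{for all }v,u.$$

Now fix $u$ and let $v=\pi(u)$. The moves available at $(u,v)$ in $\Gamma^{\rho_0}$ are exactly those available at $u$ in $H^\tau$. Hence, for $t\ge t_0$,
$$F_{t+2}(u)+f(v)=p_{t+2}^+(u,v)\ge S_{H^\tau}\big(p_{t+1}^+(v,\cdot)\big)(u)\ge S_{H^\tau}F_t(u)+f(v)+\alpha.$$
Thus $S_{H^\tau}F_t\le F_{t+2}-\alpha$, and so $S_{H^\tau}^NF_{t_0}\le F_{t_0+2N}-N\alpha$. Divide by $N$ and apply Theorem 2.2. The second claim follows by reversing all inequalities and exchanging minima with maxima. ∎

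The factors may have many different values. We handle this by subtracting estimates of the values from the costs. The product provides such estimates up to an unknown additive constant, and this is enough.

**Lemma 5.2.** *Given $\varepsilon$-accurate certificates for $\rho_0$ and $\rho_1$, sections that are $(32n-12)\varepsilon$-optimal for both players in both factors can be found by two applications of Theorem 4.1 and $O(n^2)$ further operations.*

*Proof.* By symmetry, it suffices to find the sections in $H$ using one application. Write $g=val_G$ and $g'=val_H$. Fix $v_0\in V$ and $u_0\in U$, and let
$$\tilde g(v)=2\gamma^+(v,u_0),\qquad \tilde g'(u)=2\gamma^+(u,v_0).$$
By Lemma 2.4,
$$0\le\tilde g-g-g'(u_0)\le2\varepsilon,\qquad 0\le\tilde g'-g'-g(v_0)\le2\varepsilon.\tag{7}$$

Define topical maps $Sf=S_Gf-\tilde g$ and $Th=S_Hh-\tilde g'$, and matrices
$$\psi^\pm(v,u)=p_0^\pm(u,v),\qquad \phi^\pm(v,u)=p_1^\pm(v,u)-\tilde g(v).$$
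By (2) and (3) with $t=0$, we have $S\psi^+\le\phi^+$ and $S\psi^-\ge\phi^-$. With $t=1$ we get
$$T\phi^+(v,u)\le p_2^+(u,v)-\tilde g(v)-\tilde g'(u)=\psi^+(v,u)+2\gamma^+(u,v)-\tilde g(v)-\tilde g'(u),$$
and the reverse inequality for the lower certificate. Thus (4) holds with
$$\lambda^+=\max_{v,u}\,[2\gamma^+(u,v)-\tilde g(v)-\tilde g'(u)],\qquad\lambda^-=\min_{v,u}\,[2\gamma^-(u,v)-\tilde g(v)-\tilde g'(u)].$$
Let $\kappa=g(v_0)+g'(u_0)$. Lemma 2.4 and (7) give $\lambda^+\le2\varepsilon-\kappa$ and $\lambda^-\ge-6\varepsilon-\kappa$. Hence $\Delta\le8\varepsilon$.

Let $\mu$ and $f^\pm$ be given by Theorem 4.1, and put
$$\alpha^+=\mu+(2n-1)\Delta+\max\tilde g,\qquad\alpha^-=\mu-(2n-1)\Delta+\min\tilde g.$$
Then $S_Gf^+\le f^++\alpha^+$ and $S_Gf^-\ge f^-+\alpha^-$. By Theorem 2.2, both $\alpha^+-\max g$ and $\min g-\alpha^-$ are nonnegative. By (7), their sum is at most $(4n-2)\Delta+2\varepsilon\le(32n-14)\varepsilon$.

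Apply Lemma 5.1 to $\rho_0$ with $f^-$ and $\alpha^-$. The resulting section $\tau$ satisfies
$$val_{H^\tau}(u)\le g'(u)+\min g+2\varepsilon-\alpha^-\le g'(u)+(32n-12)\varepsilon.$$
The section of $\rho_1$ is obtained in the same way from $f^+$ and $\alpha^+$. ∎

### 5.2 Proof of Theorem 1.1

We may assume that $2\le n\le m$ and $W\ge 1$. The product has at most $2n^2$ vertices and $2nm$ edges. Take $\varepsilon$ to be the least number for which both strategies are $\varepsilon$-optimal. It is a difference of two means of simple cycles of $\Gamma$, so either $\varepsilon=0$ or $\varepsilon\ge1/(4n^4)$. Let $\theta=1/(32n^5)$.

*Computing certificates.* The value of a vertex $x$ in $\Gamma^{\rho_0}$ is the largest mean of a cycle reachable from $x$. We find these values by one maximum mean cycle computation in each strongly connected component that contains a cycle, followed by a pass over the components in topological order. Let $\gamma^+$ be these values, rounded up to multiples of $\theta$.

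The function $\gamma^+$ does not increase along the edges of $\Gamma^{\rho_0}$. On every cycle it is constant and at least the mean cost. Hence the lengths $\gamma^+(x)-c(x\to y)$ create no negative cycles. Let $-p^+(x)$ be the least length of a path starting at $x$, the empty path included. Then $(\gamma^+,p^+)$ is an $(\varepsilon+\theta)$-accurate upper certificate. A lower certificate is obtained symmetrically.

*Accuracy.* Lemma 5.2 gives sections whose loss is at most
$$(32n-12)(\varepsilon+\theta)<(32n-12)\varepsilon+1/n^4.$$
If $\varepsilon>0$, this is at most $32n\varepsilon$. If $\varepsilon=0$, the loss at each vertex is a difference of two means of simple cycles of a factor, and is smaller than $1/n^2$. It is therefore 0. The values are then found by playing the two optimal sections against each other.

*Complexity.* The numbers in each graph computation have a common denominator polynomial in $n$, and absolute values at most $W$ times a polynomial in $n$. After scaling to integers, Theorem 2.6 gives the stated running time. For the NC bound, we compute the certificates by transitive closure and $(\min,+)$ matrix powers, and use Lemma 4.6. ∎

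### 5.3 Proof of Theorem 1.2

In a concurrent stochastic game both players choose, simultaneously, one of finitely many actions at the current vertex. The two actions determine a cost and a distribution of the next vertex. A stationary strategy assigns a mixed action to every vertex. In the product, rounds of $G$ and of $H$ alternate as in Definition 2.3.

Here $S_Gf(v)$ is the value of the matrix game at $v$ whose entries are the cost plus the expectation of $f$ at the next vertex. This map is topical and satisfies (2). The game has a limiting average value, and Theorem 2.2 holds for it [BK76, MN81]. Hence so does Lemma 2.4.

Fixing $\rho_0$ gives a Markov decision process. We now require the inequalities of Definition 2.5 in expectation, for every action of player 1. They are the constraints of the standard linear program for a multichain process. If $\sum_x\gamma^+(x)$ is minimized subject to them, then $\gamma^+=val_{\Gamma^{\rho_0}}$ [Put94, Section 9.3]. The same applies to $\rho_1$. We thus obtain $\varepsilon$-accurate certificates, and they satisfy (3).

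Lemmas 5.1 and 5.2 use only (2), (3), Theorem 2.2 and Lemma 2.4, so they apply unchanged. With the algorithms of Karp [Kar78] and Bellman–Ford, they take $O(n^3)$ operations.

If $\varepsilon=0$, then in the proof of Lemma 5.2 we have $\Delta=0$ and $\alpha^+=\max g$, while $\tilde g-g$ is constant. Hence $val_G=\mu+\tilde g$. The values of $H$ are found symmetrically. ∎

## 6 Weakening the hypotheses

In the products below we think of two tokens, one in each factor.

### 6.1 A single strategy

The idea is to time the moves so that player 1 always decides after player 0, and can copy her.

Let $A=(V,V_0,V_1,E,c)$ have $n$ vertices and costs of absolute value at most $W$. The game $A^\circ$ has the vertices of $V$, with their original owners, and *auxiliary* vertices $\hat w$ for $w\in V$ and $v^*$ for $v\in V_1$. All auxiliary vertices belong to player 1, and every $\hat w$ has an edge of cost 0 to $w$. Each edge $v\to w$ of $A$ becomes a path:

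- If $v\in V_0$, the path is $v\to\hat w\to w$, with costs $2c(v\to w)$ and $0$.
- If $v\in V_1$, the path is $v\to v^*\to w$, with costs $0$ and $2c(v\to w)$.

Clearly $v$, $\hat v$ and $v^*$ have value $val_A(v)$ in $A^\circ$.

The game $A^\bullet$ is $A^\circ$ with an additional vertex $z$ of player 1. There are edges of cost $-12nW$ into $z$ from every auxiliary vertex and from $z$ itself. There are edges of cost 0 from $z$ to every vertex of $V$. This is a sparse version of the jump construction of [DZ26, Section 4.1].

**Lemma 6.1.** *All values in $A^\bullet$ are equal to $\mu=\max val_A$.*

*Proof.* Player 1 can reach $z$, move to a vertex of value $\mu$, and then play optimally in $A^\circ$. Conversely, fix an optimal strategy of player 0 in $A^\circ$. A cycle consistent with it that avoids $z$ has mean at most $\mu$. A simple cycle through $z$ has at most $4n$ edges, one of cost $-12nW$ and the others of cost at most $2W$. Its mean is at most $-W\le\mu$. ∎

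*Proof of Theorem 1.3(a).* Let $B=A^\bullet$, $G=B^\bullet$ and $H=(-B)^\circ$. All values in $G$ are $\mu$ and all values in $H$ are $-\mu$, so all values in $G\times H$ are 0. Both factors contain a copy of the vertex set $X$ of $B$. Let $z$ be the vertex added when forming $G$ from $B^\circ$.

Player 1 has choices only at vertices outside $X$. Let the tokens of $G$ and $H$ be at $x$ and $y$.

- When moving in $G$, he acts as follows. If $x=z$ and $y$ is auxiliary, he moves to the first successor of $y$. If one of $x,y$ is $v^*$ and the other is $\hat w$, where $v\to w$ is an edge of $B$, he moves to $w$. In all other cases he moves to $z$.
- When moving in $H$, he moves to $x$ if $x\in X$ and this is a legal move. Otherwise he moves to the first successor of $y$.

Suppose that both tokens are at $v\in X$ and $G$ is to move. Player 0 owns $v$ in exactly one factor. After two moves, that token is at some $\hat w$ and the other is at $v^*$. After two more moves, both are at $w$ and $G$ is to move. The four costs sum to 0.

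Every play reaches such a position. Indeed, the token of $G$ is outside $X$ after at most one of its moves. It cannot stay outside forever, since it would then stay at $z$, while the token of $H$ is auxiliary on every second turn. When it enters $X$, it enters a successor of the auxiliary vertex $y$, and the token of $H$ follows.

The strategy thus ensures 0 from every vertex, and is optimal. Its table has $O(n^2)$ entries, each found in constant time using the adjacency matrix of $B$. The whole construction can also be carried out in logarithmic space.

An optimal strategy of either player in either factor gives $\mu$ by a one-player computation, which is in NC. Deciding whether $\mu>0$ is P-hard, by Lemma 6.2 below and the P-completeness of monotone circuit evaluation [Gol77]. ∎

### 6.2 Waiting and copying

We next build games in which *both* players can copy, at a small price.

Let $C$ be a monotone circuit whose inputs are the two constants TRUE and FALSE. Put two unary gates on top of it: an AND gate $s'$ that reads the old output, and an OR gate $s$ that reads $s'$. Let $q\ge3$ be the total number of gates. For $L\ge1$, define a game $G_L$ with $n=q+2+L$ vertices:

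- OR gates belong to player 1 and AND gates to player 0. Every gate has edges of cost 0 to its inputs.
- Every gate has a loop, of cost $-1$ at an OR gate and $+1$ at an AND gate. Taking the loop is called *waiting*.
- TRUE and FALSE each have a single edge, of cost $n$ and $-n$ respectively, into a common path of $L$ new vertices. This path leads back to $s$, and its edges cost 0.

A *child* of $x$ is a successor other than $x$. Every simple cycle other than a loop passes through $s$, $s'$ and the whole path.

**Lemma 6.2.** *All values in $G_L$ are $1$ if $C$ is true, and $-1$ if $C$ is false.*

*Proof.* Suppose that $C$ is true. Let player 1 never wait, and move from true gates to true inputs. A simple cycle consistent with this is either the loop of an AND gate, or has cost $n$ and at most $n$ edges. Its mean is at least 1. If player 0 always waits, only loops remain as simple cycles, so the values are at most 1. The other case is symmetric. ∎

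In $G_L\times(-G_L)$ all values are 0, and the two tokens move on copies of the same graph. Each player owns each gate in exactly one copy. In both copies, waiting costs the player who waits one unit.

The *wait-and-copy* strategy, available to either player, is the following. Suppose that he has to move a token from a gate $x$ and the other token is at $y$.

1. If $y$ is a child of $x$, move to $y$.
2. Otherwise, if $y=x$ or $x\in\{s,s'\}$, wait.
3. Otherwise, move to the first child of $x$.

**Lemma 6.3.** *For each player, wait-and-copy is $q/(2L)$-optimal in $G_L\times(-G_L)$.*

*Proof.* Fix the player. Let $x$ be the position of the token to be moved, and $y$ that of the other token. Call the position *synchronized* if $y=x$, or if $y$ is a child of $x$ and the opponent has no choice at $x$ in the copy to be played.

Suppose that $y=x$. Either the token waits, or it advances to a child. It can advance only if $x$ is not a gate or the opponent owns it. In both cases the opponent has no choice at $x$ in the other copy, so the other token follows at once, and the two costs cancel. Synchronized positions are therefore never left.

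Consider a cycle of the product that is consistent with the strategy and contains a synchronized position. It consists of cancelling pairs of moves and of runs of waits. The costs within a run alternate between $1$ and $-1$. If the cycle consists only of waits, its length is even and its cost is 0. Otherwise the tokens make $j\ge1$ laps. There are then at most $jq$ maximal runs and at least $2jL$ moves, so the mean has absolute value at most $q/(2L)$.

Now consider a consistent cycle with no synchronized position. In each copy the player owns one of $s,s'$, and he leaves it only by rule 1, which applies only in synchronized positions. Hence neither token makes a lap, and both only wait. The player loses on this cycle only if he owns both of the gates involved. By rule 2, the tokens are then at $s$ and $s'$. But then the position in which the token at $s$ is to move is synchronized, a contradiction. ∎

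*Proof of Theorem 1.3(b).* Choose a constant integer $j\ge2/(1-\beta)$ and let $L=q^j$, so that $n\le2L$. The game and the two strategies can be written down in logarithmic space. With $\varepsilon=q/(2L)$ we have
$$n^\beta\varepsilon\le q/L^{1-\beta}\le1/q<1.$$
The outcome of an $n^\beta\varepsilon$-optimal pair in $G_L$ therefore has the sign of the value. This outcome can be computed in NC, and by Lemma 6.2 it reveals the value of $C$. ∎

*Proof of Theorem 1.3(c).* Remove the path, and give TRUE and FALSE loops of cost $1$ and $-1$ as their only edges. Call the resulting game $G$. All cycles of $G$ are loops. The strategy in the proof of Lemma 6.2 shows that $val_G(s)$ is $1$ if $C$ is true and $-1$ otherwise.

The vertex $(s,s)$ of $G\times(-G)$ has value 0 and is synchronized for both players. As in Lemma 6.3, wait-and-copy keeps the play synchronized. Every synchronized cycle now consists of loops with cancelling costs. Both wait-and-copy strategies are therefore optimal from $(s,s)$. A pair in $G$ that is optimal from $s$ would reveal the value of $C$. ∎

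## 7 An example

Let $G$ be a complete directed graph with loops and arbitrary costs, with all vertices owned by player 0. In $G\times(-G)$ each player controls one token. The strategy "move to the position of the other token" is optimal for both players, since each of its moves, except possibly the first, cancels the opponent's previous move.

This optimal pair does not depend on the costs, while the value of $G$ is its minimum cycle mean. Disentangling a pair is therefore at least as hard as finding the minimum cycle mean of a complete directed graph. In this sense the one-player computations in Theorem 1.1 cannot be avoided.

The example also shows that it is not enough to play the two strategies against each other and watch one factor. If both tokens start at $v$, they stay at $v$ forever, however expensive the loop at $v$ is.

## 8 Concluding remarks and open problems

One optimal strategy in a product may do no more than copy the opponent, and then it leaves a two-player game to be solved. Two optimal strategies leave only one-player games.

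Theorem 1.3(b) concerns parallel algorithms only. Can a sequential algorithm running in $\tilde O(nm\log W)$ time turn an $\varepsilon$-optimal pair into $O(\varepsilon)$-optimal strategies?

The two factors and the two strategies can be described with $O(n^2)$ numbers. Our algorithm exceeds $\tilde O(n^2\log W)$ time only when it computes the certificates. Can an optimal pair be disentangled within that bound?

## References

[BCF23] K. Bringmann, A. Cassis, N. Fischer. Negative-weight single-source shortest paths in near-linear time: now faster! FOCS 2023. arXiv:2304.05279.

[BK76] T. Bewley, E. Kohlberg. The asymptotic theory of stochastic games. *Mathematics of Operations Research* 1, 1976.

[BNW22] A. Bernstein, D. Nanongkai, C. Wulff-Nilsen. Negative-weight single-source shortest paths in near-linear time. FOCS 2022.

[Com26] C. Comin. Explicit strongly polynomial bounds for mean-payoff and parity games. arXiv:2612.09645, 2026.

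[DS51] S. P. Diliberto, E. G. Straus. On the approximation of a function of several variables by the sum of functions of fewer variables. *Pacific Journal of Mathematics* 1, 1951.

[DZ26] D. Dorfman, U. Zwick. Strategy recovery for Mean-Payoff Games is as hard as solving them from scratch. arXiv:2610.25188, 2026.

[EM79] A. Ehrenfeucht, J. Mycielski. Positional strategies for mean payoff games. *International Journal of Game Theory* 8, 1979.

[GG04] S. Gaubert, J. Gunawardena. The Perron–Frobenius theorem for homogeneous, monotone functions. *Transactions of the AMS* 356, 2004.

[Gol59] M. Golomb. Approximation by functions of fewer variables. In *On Numerical Approximation*, University of Wisconsin Press, 1959.

[Gol77] L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9, 1977.

[Kar78] R. M. Karp. A characterization of the minimum cycle mean in a digraph. *Discrete Mathematics* 23, 1978.

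[Mam17] M. Mamino. Strategy recovery for stochastic mean payoff games. *Theoretical Computer Science*, 2017. arXiv:1506.04641.

[MN81] J.-F. Mertens, A. Neyman. Stochastic games. *International Journal of Game Theory* 10, 1981.

[OAI26] OpenAI. Preprint giving a strongly polynomial algorithm for linear programming, 2026, Theorem 11, as cited in [Com26].

[Put94] M. L. Puterman. *Markov Decision Processes*. Wiley, 1994.

[ZP96] U. Zwick, M. Paterson. The complexity of mean payoff games on graphs. *Theoretical Computer Science* 158, 1996.
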